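\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Share}{\mathrm{Share}}

\begin{document}

\title{When Should Bob Show Up? The Price of Time-Truthfulness in Online Mobile Crowdsourced Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online mechanisms for mobile crowdsourced sensing rely on users arriving at random times, yet their prices give users reasons to choose those times.
We determine what it costs to remove this incentive.
A crowdsourcer with a hard budget and a monotone submodular value function hires users over $T$ steps and answers each user in the step where it appears.
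Each user is worth at most a $1/\omega$ fraction of the optimum.
We require that no user gains from a false bid or from moving to any other step, in expectation over the mechanism's coins and the other users' independent uniform arrival steps.
With value-oracle access, the optimal competitive ratio is $\Theta(\sqrt T+T/\omega)$, and it is $(1+o(1))\sqrt{T/2}$ as $T$ and $\omega/\sqrt T$ grow.
Our mechanism runs in polynomial time and satisfies consumer sovereignty.
The order of growth is the same for explicit coverage functions.
We also consider the usual model, where a user can only shorten its arrival-departure interval.
There we prove, for large $T$, a lower bound that exceeds $e/(e-1)$ by a small absolute constant, however large the market is.
\end{abstract}

\section{Introduction}
In \emph{mobile crowdsourced sensing} (MCS), a crowdsourcer pays smartphone users to collect data.
Its budget is fixed, the users' costs are private, and overlapping measurements have diminishing value.
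Users come and go, so each must be hired or turned away before the rest of the market is known.
When users arrive in a random order, cost-truthful mechanisms obtain a constant fraction of the offline optimum \cite{BKS,AKS,CFPT,CFT}.

Zhao, Li and Ma \cite{ZLM} pointed out that such mechanisms create incentives about time.
If early users serve only as a sample, nobody wants to come early.
They therefore asked for \emph{consumer sovereignty}, under which every user can win by bidding low enough, and for \emph{time-truthfulness}.
They proposed the mechanism \emph{OMZ} for users who are present for one step, and \emph{OMG} for users who stay longer.

Their time-truthfulness covers only reports inside the user's true arrival-departure interval.
For a user who is present for one step it imposes no condition.
Such a user may still be free to take its walk an hour earlier or later, and consumer sovereignty does not make the hours equally attractive.
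If users respond to this, the arrivals stop being random and the competitive guarantee no longer applies.

We ask how well a mechanism can do if \emph{no user prefers any step to another}, so that random arrival is an equilibrium.
We call such a mechanism \emph{fully truthful} if it is also cost-truthful.
Let $R(T,\omega)$ be the best competitive ratio of a fully truthful mechanism with $T$ steps and value-oracle access, when each user is worth at most a $1/\omega$ fraction of the optimum.
Our main result (Theorem~\ref{thm:main}) is
\[
\max\Big\{\sqrt{\tfrac T2},\tfrac{T}{14\omega}\Big\}\le R(T,\omega)\le \sqrt{\tfrac T2}+O\Big(T^{1/4}+\frac T\omega\Big).
\]
This gives the order of $R$ for all $T$ and $\omega$, and its leading constant in large markets.

The square root is caused by submodularity.
For additive values the ratio is a constant in large markets.
With submodular values, a user who has many substitutes looks, in the first step, like a user who has none.
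The two must get the same price then, and hence at all times, even after the crowdsourcer has learned which is which.
The loss already occurs when each user covers a single point.
Approximate truthfulness helps little: a constant-competitive mechanism must make one step $\Omega(\sqrt T)$ times more profitable than another for some user (Lemma~\ref{lem:cover}).

Our mechanism, \emph{OMF}, makes no use of the past.
It assigns roles to the steps at random.
One step buys whatever is plentiful.
About $\sqrt{2T}$ other steps offer a ladder of low prices for whatever is scarce.
The value of the plentiful users exactly makes up for the scarce users that the ladder misses.

We then return to the general case of \cite{ZLM}, where users can only shorten their intervals.
Offline and for additive values, the optimal large-market ratio is $e/(e-1)$ \cite{AGN}.
We show that for large $T$ no truthful online mechanism approaches this ratio for coverage functions (Theorem~\ref{thm:general}).
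The gap we prove is very small, and we do not determine the optimal constant in that model.

Section~\ref{sec:model} gives the model.
Section~\ref{sec:zero} treats the zero arrival-departure interval case and proves the main result.
Section~\ref{sec:general} treats the general case.
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Formulation}
\label{sec:model}
A crowdsourcer has a budget $B$ and a deadline $T$.
An \emph{instance} consists of a finite set $\mathcal U$ of users, private costs $c_i\ge0$, and a monotone submodular function $V:2^{\mathcal U}\to\mathbb R_{\ge0}$ with $V(\emptyset)=0$.
We write $V(i\mid S)=V(S\cup\{i\})-V(S)$ and $c(S)=\sum_{i\in S}c_i$.
The benchmark is $\OPT=\max\{V(S):c(S)\le B\}$.

The arrival steps $a_i$ are independent and uniform on $\{1,\dots,T\}$.
The mechanism is not told $\mathcal U$.
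It may query $V$ on any set of users who have already arrived.
It sees all bids of a step before deciding on the users of that step.

\underline{An Application Example:}
There is a known set of \emph{Points of Interest} (PoIs).
On arrival, user $i$ reveals the set $\Gamma_i$ of PoIs that it can sense, and $V(S)=|\bigcup_{i\in S}\Gamma_i|$.
We call this an \emph{explicit coverage function}.
It is the value function of \cite{ZLM} with all coverage requirements equal to one.

For $\omega\ge1$, an instance is \emph{$\omega$-large} if $V(\{i\})\le\OPT/\omega$ and $c_i\le B/2$ for all $i$.
The mechanism knows $\omega$.
We use the following properties.
Only the last one is restricted to $\omega$-large instances.
\begin{itemize}
\item \textbf{Computational Efficiency:} The mechanism runs in polynomial time with value queries.
\item \textbf{Individual Rationality:} A hired user is paid at least its bid. Other users are paid nothing.
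\item \textbf{Budget Feasibility:} The total payment is at most $B$ in every run.
\item \textbf{Truthfulness:} A user's utility is its payment, minus its cost if it is hired. No permitted deviation increases its expected utility, whatever its cost. The expectation is over the mechanism's coins and the arrival steps of the other users, who report truthfully.
\item \textbf{Consumer Sovereignty:} In every run, each user would be hired at some positive bid.
\item \textbf{Competitiveness:} The mechanism is $L$-competitive if the hired set $\mathcal S$ satisfies $\E V(\mathcal S)\ge\OPT/L$ on every $\omega$-large instance.
\end{itemize}

The permitted deviations depend on the case.
In the \emph{zero arrival-departure interval case}, a user is present for one step and must be answered in that step.

\begin{definition}
A mechanism for this case is \emph{fully truthful} if it is truthful when a user may replace $(a_i,c_i)$ by any step $t\in\{1,\dots,T\}$ and any bid $b_i\ge0$.
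The user chooses without seeing the mechanism's coins or the other arrivals.
\end{definition}

Compared with \cite{ZLM}, this allows more deviations, and it asks for an equilibrium instead of a dominant strategy.
The \emph{general case} is defined in Section~\ref{sec:general}.

All our lower bounds concern individually rational, budget feasible mechanisms.
They need neither efficiency nor consumer sovereignty, and they allow the payments to be fixed after the deadline.
They use the following form of Myerson's lemma \cite{Myerson}.
Fix a user and its reported times, and let $x(z)$ be the probability that it is hired when it bids $z$.
If truthful bidding is optimal, then $x$ is nonincreasing, and the expected utility of the user at cost $c$ is
\begin{equation}\label{eq:myerson}
U(c)=\int_c^\infty x(z)\,dz .
\end{equation}
There is no additive constant, because a bid above $B$ cannot win.
The identity remains true after averaging over the other users' types, if these are independent of the user's cost.

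\section{Online Mechanism under Zero Arrival-departure Interval Case}
\label{sec:zero}
\subsection{Mechanism Design}
We scale $B$ to $1$.
Our building block is the greedy \emph{proportional share} rule of Singer \cite{Singer}.
For a set $Y$ of bidders and $\gamma>0$, the set $\Share(Y)$ is built from $S=\emptyset$ as follows.
Among the users of $Y\setminus S$ with positive marginal value, take the user $k$ minimizing $b_k/V(k\mid S)$, with ties broken in a fixed order.
If
\[
b_k\le\gamma\,V(k\mid S)/V(S\cup\{k\}),
\]
add $k$ to $S$ and repeat.
If the test fails, or no such user remains, stop.
We use two known facts.

\begin{proposition}[\cite{CGL}; for (a) see also {\cite[Theorem 3.4]{JT}}]\label{prop:cgl}
Let $V$ be monotone submodular.
\emph{(a)} The rule $\Share$ is monotone in the bids, and the threshold payments of its winners sum to at most $2\gamma$.
\emph{(b)} There is a polynomial-time, universally truthful, individually rational and budget feasible offline mechanism whose expected value is at least $1/8$ of the optimum.
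\end{proposition}

An obvious fully truthful mechanism runs $\Share$ separately in every step, with $\gamma=1/(2T)$.
It is far from optimal.

\begin{example}
Let $D$ be a very large set of users of cost $0$, and let $R$ consist of $kT$ users of cost $1/(kT)$.
Let $V(S)=|S\cap R|+\min\{|S\cap D|,k\}$.
With high probability, every step hires $k$ users of $D$ and then finds all of $R$ too expensive.
The value obtained is $k$, while $\OPT>kT$.
\end{example}

The remedy is to offer higher prices in fewer steps.
Call an integer $J\ge100$ \emph{admissible} if the parameters
\[
\gamma=J^{-1/2},\qquad \mu=2(1-5\gamma)/J^2
\]
satisfy
\begin{equation}\label{eq:adm}
\frac{2J}{T}+\frac{1}{(T-1)\mu}\le1 .
\end{equation}
Note that $\mu\ge1/J^2$, that $J\mu\le2\gamma^2<\gamma$, and that $J<T$.
Algorithm~\ref{alg:omf} describes \emph{OMF}, the online mechanism for freely chosen arrival times.
Role $0$ runs the proportional share rule.
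Role $j\in\{1,\dots,J\}$ offers a price proportional to $j$.
That price is calibrated on the other users of the same step, a leave-one-out device similar to that of Jalaly and Tardos \cite{JT}.

\begin{algorithm}
\caption{\emph{OMF}}\label{alg:omf}
\KwIn{Deadline $T$, admissible $J$ (budget $1$)}
Assign the roles $0,1,\dots,T-1$ to the steps by a uniformly random bijection\;
\ForEach{step, with role $j$ and user set $X\neq\emptyset$}{
 $v\leftarrow\max_{i\in X}V(\{i\})$\;
 \ForEach{$i\in X$}{
  \uIf{$j=0$}{$\pi_i\leftarrow$ the threshold bid of $i$ in $\Share(X)$, or $0$ if $i$ cannot win\;}
  \uElseIf{$j\le J$ and $v>0$}{
   $Z_i\leftarrow\Share(X\setminus\{i\})$\;
   $\pi_i\leftarrow j\mu\,V(i\mid Z_i)/(V(Z_i)+v)$\;}
  \lElse{$\pi_i\leftarrow0$}
  $p_i\leftarrow\max\{\pi_i,\ \gamma/(T|X|)\}$\;
  Hire $i$ at price $p_i$ if $b_i\le p_i$. In role $0$, hire $i$ exactly when $i\in\Share(X)$ or $b_i\le\gamma/(T|X|)$\;
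 }
}
\end{algorithm}

\subsection{Mechanism Analysis}
\begin{lemma}\label{lem:truth}
OMF is computationally efficient, individually rational and fully truthful, and it satisfies consumer sovereignty.
\end{lemma}
\begin{proof}
Each step needs polynomially many greedy runs.
The price $p_i$ is positive and does not depend on $b_i$.
User $i$ is hired if $b_i<p_i$ and rejected if $b_i>p_i$.
This gives individual rationality and consumer sovereignty.
It also shows that, in a given step, truthful bidding is optimal for all coins and all reports of the others.

The price $p_i$ depends only on the role of the chosen step and on the other users in it.
For every step, the role is uniform, and each other user is present independently with probability $1/T$.
So the law of $p_i$ is the same in all steps.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $Z=\Share(Y)$, and let $v>0$ be at least every singleton value in $Y$.
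Every $k\in Y\setminus Z$ with $V(k\mid Z)>0$ satisfies
\[
\frac{b_k}{V(k\mid Z)}>\frac{\gamma}{V(Z)+v}.
\]
Hence $V(H)\le V(Z)+b(H)(V(Z)+v)/\gamma$ for all $H\subseteq Y$.
\end{lemma}
\begin{proof}
The user with the smallest such ratio failed the test, and adding it would raise $V(Z)$ by at most $v$.
The second claim follows from $V(H)\le V(Z)+\sum_{k\in H\setminus Z}V(k\mid Z)$.
\end{proof}

\begin{lemma}\label{lem:budget}
OMF is budget feasible.
\end{lemma}
\begin{proof}
Consider a step with role $j\in\{1,\dots,J\}$, and put $\lambda=j\mu$ and $G_i=V(Z_i)+v$.
Let $W=\{i\in X:\pi_i>0,\ b_i\le\pi_i\}$ and $P=\sum_{i\in W}\pi_i$.
Assume $W\ne\emptyset$.

Order the users of $X$ greedily as in $\Share$, but ignore the stopping test.
Fix $i\in W$.
Until $i$ is picked, this order agrees with the greedy order of $X\setminus\{i\}$.
We have
\[
b_i/V(i\mid Z_i)\le\lambda/G_i<\gamma/G_i .
\]
So by Lemma~\ref{lem:cert}, if the order reaches the prefix $Z_i$ without picking $i$, it picks $i$ next.
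Thus all predecessors of $i$ lie in $Z_i$.
By submodularity, $V(i\mid Z_i)$ is at most the marginal value of $i$ over its predecessors in $W$.
Summing gives
\[
\textstyle\sum_{i\in W}V(i\mid Z_i)\le V(W).
\]

Let $k\in W$ minimize $G_k$, so that $P\le\lambda V(W)/G_k$.
Apply Lemma~\ref{lem:cert} to $H=W\setminus\{k\}$ and $Y=X\setminus\{k\}$.
Since $b(W)\le P$,
\[
V(W)\le v+V(W\setminus\{k\})\le G_k(1+P/\gamma).
\]
Hence $P\le\lambda(1+P/\gamma)$.
As $\lambda/\gamma\le2\gamma$, this gives $P\le j\mu/(1-2\gamma)$.

The floors $\gamma/(T|X|)$ add at most $\gamma$ over all steps.
Role $0$ adds at most $2\gamma$, by Proposition~\ref{prop:cgl}(a).
Finally $\sum_{j\le J}j\mu=(1-5\gamma)(1+\gamma^2)\le(1-3\gamma)(1-2\gamma)$.
So the total payment is at most $3\gamma+(1-3\gamma)=1$.
\end{proof}

\begin{lemma}\label{lem:value}
On every $\omega$-large instance, OMF satisfies
\[
\E V(\mathcal S)\ge\frac JT\Big(1-\frac2T-\frac J\omega\Big)\OPT .
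\]
\end{lemma}
\begin{proof}
Let $X_j$ be the set of users in the step with role $j$.
The users' roles are independent and uniform.
Put $A=\Share(X_0)$ and $A'=\Share(X_1)$, and let $g=\E V(A)=\E V(A')$.
Let $v^*=\OPT/\omega$.
Fix an optimal set $O$ and an order on it, and let $O_{<o}$ be the set of predecessors of $o$.

All of $A$ is hired, so by submodularity
\begin{equation}\label{eq:chain}
V(\mathcal S)\ge V(A)+\sum_{o\in(O\cap\mathcal S)\setminus X_0}V(o\mid A\cup O_{<o}).
\end{equation}
For $o\in O$ and $1\le j\le J$, define
\begin{align*}
A_o&=\Share(X_0\setminus\{o\}),\qquad Z_{o,j}=\Share(X_j\setminus\{o\}),\\
m_{o,j}&=V(o\mid A_o\cup Z_{o,j}\cup O_{<o}),\\
G_{o,j}&=V(Z_{o,j})+v^* .
\end{align*}
These are independent of the role of $o$, and their joint law is the same for each $j$.
Suppose $o$ has role $j$ and $c_oG_{o,j}\le j\mu\,m_{o,j}$.
Then $A=A_o$, user $o$ is hired, and it contributes at least $m_{o,j}$ to \eqref{eq:chain}.

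For any $m,y\ge0$,
\[
m\cdot\big|\{j\in\{1,\dots,J\}:j\mu m\ge y\}\big|\ge Jm-y/\mu .
\]
So the expected contribution of $o$ is at least
\begin{equation}\label{eq:one}
\frac1T\,\E\big[J\,m_{o,1}-c_o\,G_{o,1}/\mu\big].
\end{equation}

Conditioned on $o\notin X_1$, the set $A'$ has the law of $Z_{o,1}$.
Hence $\E G_{o,1}\le gT/(T-1)+v^*$.

Next, $m_{o,1}$ equals $V(o\mid A\cup A'\cup O_{<o})$ unless $o$ has role $0$ or $1$.
Both quantities lie in $[0,V(o\mid O_{<o})]$.
Moreover,
\begin{align*}
\sum_{o\in O}V(o\mid A\cup A'\cup O_{<o})&=V(O\cup A\cup A')-V(A\cup A')\\
&\ge\OPT-V(A)-V(A').
\end{align*}
Therefore $\sum_o\E m_{o,1}\ge(1-2/T)\OPT-2g$.

Summing \eqref{eq:one} and using $c(O)\le1$, we obtain
\begin{align*}
\E V(\mathcal S)\ge{}&g\Big(1-\frac{2J}T-\frac1{(T-1)\mu}\Big)\\
&+\frac JT\Big(1-\frac2T\Big)\OPT-\frac{v^*}{T\mu}.
\end{align*}
The coefficient of $g$ is nonnegative by \eqref{eq:adm}, and $1/\mu\le J^2$.
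\end{proof}

\subsection{Lower Bounds}
Write $x_t$ and $U_t$ for the functions in \eqref{eq:myerson} when the user appears in step $t$.
Full truthfulness makes $U_t$ the same for all $t$.
So $x_t=x_1$ almost everywhere.

Let $\alpha_T\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:alpha}
-\ln(1-\alpha)-\alpha=(1-\alpha)/T .
\end{equation}
The left side is at least $\alpha^2/2$, so $1/\alpha_T>\sqrt{T/2}$.
Also $\alpha_1=1-1/e$, so the next lemma extends the offline bound of Anari, Goel and Nikzad \cite{AGN} to every $T$.
Like their proof, it uses costs for which no price does better than another.

\begin{lemma}\label{lem:sharp}
For all $T$ and $\omega$, every fully truthful mechanism has competitive ratio at least $1/\alpha_T$.
\end{lemma}
\begin{proof}
Put $\alpha=\alpha_T$, and let the number $n$ of users tend to infinity.
Each user is independently a \emph{decoy} with probability $1-\alpha$, and \emph{real} otherwise.
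Decoys have cost $0$.
The probability that a user is real and has cost at most $z\in[0,\alpha]$ is
\[
H(z)=(1-\alpha)z/(1-z).
\]
Let $R$ and $D$ be the sets of real users and decoys, and let
\begin{gather*}
V(S)=|S\cap R|+\min\{|S\cap D|,k\},\\
k=\lceil(1-\alpha)n/T+n^{2/3}\rceil .
\end{gather*}
The budget is the expected total cost, $B=n(\alpha+(1-\alpha)\ln(1-\alpha))$.
Put $Q=\alpha+(1-\alpha)/T$.
By \eqref{eq:alpha},
\begin{equation}\label{eq:Bk}
B+(1-\alpha)n/T=\alpha Qn .
\end{equation}
With probability $1-o(1)$, the budget covers all but $o(n)$ real users.
Then $\OPT\ge Qn-o(n)$, and the instance is $\omega$-large.

Fix a user.
Let $x^R$ and $x^D$ be its step-$1$ hiring probabilities when it is real and when it is a decoy, averaged over the other users.
With probability $1-o(1)$, fewer than $k$ other decoys arrive in step $1$.
In that event every query of step $1$ returns $V(S)=|S|$, whichever kind of user it is.
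Hence $|x^R(z)-x^D(z)|=o(1)$ uniformly in $z$.

Count $1$ if the user is real and hired, and subtract its payment.
By \eqref{eq:myerson}, in any step, the real types contribute to the expectation of this quantity
\begin{align*}
&\int_0^\alpha\big[(1-c)x^R(c)-U^R(c)\big]\,dH(c)\\
&\quad\le\int_0^\alpha x^R(z)\big[(1-z)H'(z)-H(z)\big]\,dz\\
&\quad=(1-\alpha)\int_0^\alpha x^R(z)\,dz .
\end{align*}
The decoy type contributes
\[
-(1-\alpha)U^D(0)\le-(1-\alpha)\int_0^\alpha x^D(z)\,dz .
\]
The sum is at most $o(1)$.
Adding over the users gives $\E|\mathcal S\cap R|\le B+o(n)$.
So by \eqref{eq:Bk}, $\E V(\mathcal S)\le B+k+o(n)=\alpha Qn+o(n)$.
\end{proof}

The instance above hides information behind the value oracle.
Up to a constant factor, the bound also holds for explicit coverage functions, and it degrades slowly when time-truthfulness is relaxed.
For $C\ge1$, call a mechanism \emph{$C$-balanced} if truthful bidding is optimal in every step, and $U_s(0)\le C\,U_t(0)$ for all instances, users and steps $s,t$.
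A fully truthful mechanism is $1$-balanced.

\begin{lemma}\label{lem:cover}
For all $T$ and $\omega$, every $C$-balanced mechanism has competitive ratio at least $\sqrt T/(4C)$.
This holds for explicit coverage functions in which each user covers one PoI.
\end{lemma}
\begin{proof}
Assume $C<\sqrt T$, since otherwise there is nothing to prove.
Take $M\ge\max\{\omega,2\}$ PoIs and $B=M$.
Each PoI has $T$ potential users who cover only that PoI.
Independently, a PoI is \emph{crowded} with probability $q=C/\sqrt T$ and \emph{quiet} otherwise.
At a crowded PoI all $T$ users exist and have cost $0$.
At a quiet PoI one uniformly chosen user exists and has cost $1$.
Then $\OPT=M$.

Let $y_p$ be the value of $U_1(0)$ for the user of PoI $p$ when $p$ is quiet, averaged over the choice of this user and over the other PoIs.
Since $x_t(1)\le U_t(0)\le CU_1(0)$, a quiet PoI $p$ is covered with probability at most $Cy_p$.

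Now let $p$ be crowded, and let one of its users appear in step $1$.
With probability $(1-1/T)^{T-1}\ge1/e$, no other user of $p$ is in that step.
In that event the mechanism's view has the same law as if $p$ were quiet with this user.
By \eqref{eq:myerson} and balance, the $T$ users of $p$ are paid at least $Ty_p/(eC)$ in expectation.

Budget feasibility gives $qT\sum_py_p/(eC)\le M$.
Hence
\[
\E V(\mathcal S)\le qM+\frac{eC^2M}{qT}=\frac{(1+e)CM}{\sqrt T}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
For all $T$ and $\omega$, every fully truthful mechanism has competitive ratio at least $T/(14\omega)$.
This holds even when the users cover distinct single PoIs.
\end{lemma}
\begin{proof}
Let the ratio be $L$, and put $r=\lceil\omega\rceil$ and $c=B/(2r)$.
Take $T$ disjoint groups of $r$ users.
In the instance consisting of group $h$ alone, with all costs equal to $c$, some user $i_h$ is hired with probability at least $1/L$.
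For this user, $U_t(0)-U_t(c)\ge c\,x_t(c)$ for all $t$, and the left side does not depend on $t$.
Hence $\int_0^cx_1(z)\,dz\ge c/L$.

Let $y_h(z)$ be the probability that $i_h$ is hired at bid $z$ when it is alone in step $1$.
Then $x_1\le y_h+r/T$, so $\int_0^cy_h\ge c(1/L-r/T)$.

Now take the instance consisting of $i_1,\dots,i_T$, all with cost $0$.
A user who appears in step $1$ is alone with probability at least $1/e$.
So the expected total payment is at least $(T/e)\,c\,(1/L-r/T)$.
This is at most $B$, which gives $1/L\le(2e+1)r/T\le14\omega/T$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the zero arrival-departure interval case, with monotone submodular values given by a value oracle.
Let $T\ge1$ and $\omega\ge1$.
\begin{enumerate}
\item[(a)] There is a computationally efficient, individually rational, budget feasible and fully truthful mechanism that satisfies consumer sovereignty and has competitive ratio
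\[
\sqrt{T/2}+O\big(T^{1/4}+T/\omega\big).
\]
\item[(b)] Every individually rational, budget feasible and fully truthful mechanism has competitive ratio at least $\max\{\sqrt{T/2},\,T/(14\omega)\}$.
\end{enumerate}
For explicit coverage functions, the optimal ratio is also $\Theta(\sqrt T+T/\omega)$.
\end{theorem}
\begin{proof}
Part (b) follows from Lemmas~\ref{lem:sharp} and~\ref{lem:small}.
The last claim follows from (a) and Lemmas~\ref{lem:cover} and~\ref{lem:small}.
For (a), let $T_1\ge40000$ be a large enough absolute constant.

Suppose $T\ge T_1$ and $\omega\ge3\sqrt T$.
Take $J=\lfloor\sqrt{2T}\,(1-3T^{-1/4})\rfloor$.
Then $J^2/(2T)\le1-6T^{-1/4}+O(T^{-1/2})$ and $5\gamma\le5T^{-1/4}$, so $J$ is admissible.
By Lemmas~\ref{lem:truth}, \ref{lem:budget} and~\ref{lem:value}, OMF has all the stated properties, with ratio
\[
\sqrt{T/2}\,\big(1+O(T^{-1/4}+\sqrt T/\omega)\big).
\]

Suppose $T\ge T_1$ and $200\le\omega<3\sqrt T$.
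Take $J=\lfloor\min\{\sqrt T,\omega\}/2\rfloor$.
It is admissible because $\mu\ge1/J^2$.
Also $\omega/7\le J\le\omega/2$, so Lemma~\ref{lem:value} gives ratio $O(T/\omega)$.

In the remaining cases $T$ or $\omega$ is bounded, so ratio $O(T)$ suffices.
Run the mechanism of Proposition~\ref{prop:cgl}(b) with budget $B/2$ in one uniformly random step.
In every step, also apply the price floor $B/(2T|X|)$.
The proof of Lemma~\ref{lem:truth} still applies.
An optimal set splits into three sets of cost at most $B/2$ each, and each user is in the chosen step with probability $1/T$.
So the ratio is at most $24T$.
\end{proof}

For additive values the square root disappears.
The offline mechanism of \cite{AGN} is truthful and budget feasible, and its ratio tends to $e/(e-1)$ as the largest bid becomes small relative to the budget.
Discard bids above $B/\sqrt\omega$, which loses at most $\OPT/\sqrt\omega$, and run that mechanism in each step with budget $B/T$.
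This is fully truthful by symmetry.
For fixed $T$, its ratio tends to $e/(e-1)$ as $\omega\to\infty$, by the law of large numbers.

\section{Online Mechanisms under General Case}
\label{sec:general}
We now adopt the restriction on reports used in \cite{ZLM}.
User $i$ is available during $[a_i,d_i]$.
It may report any bid and any subinterval, and it must be answered by its reported departure.
We need only two kinds of users: \emph{impatient} ones with $d_i=a_i$, and \emph{patient} ones with $d_i=T$.
The instance specifies which users are patient, and the mechanism is not told.
Truthfulness again holds in expectation, so the bound below covers dominant-strategy mechanisms as well.

\subsection{Instance Design}
Patient users prevent prices from rising over time, so the prices needed later must already be offered at the start.
At the start, the mechanism cannot recognize the users for whom those prices are wasteful.
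We build an instance that leaves no room for this waste.

Let $\rho=1-1/e$, and let $F(z)=1/(e(1-z))$ on $[0,\rho]$.
This is the cost distribution used in \cite{AGN}.
It has an atom of mass $1/e$ at $0$, and its mean is $1-2/e$.
Put $f=F(1/e)=1/(e-1)$ and $\varepsilon=10^{-4}$.

The instance has $M\to\infty$ independent \emph{sites} with disjoint sets of PoIs.
For integer constants $w,r,D,N$, the PoIs of a site form the set $[w]\times[r]^D$.
We scale values so that the \emph{core} $\{1\}\times[r]^D$ has value $1$.
Each site has $N$ potential users who cover exactly its core.
Put $\eta=1/N$.
\begin{itemize}
\item With probability $1-\eta$ the site is \emph{ordinary}. One uniformly chosen core user exists, and its cost is drawn from $F$. It is patient exactly when its cost is at most $1/e$.
\item With probability $\eta$ the site is \emph{special}. All $N$ core users exist, with cost $1/e$. In addition, for each $(g,j)\in[D]\times[r]$, a \emph{slice user} exists independently with probability $r^{-2}$. It has cost $w/(er)$ and covers the PoIs whose $g$-th coordinate in $[r]^D$ equals $j$. All users of a special site are impatient.
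\end{itemize}
The slice users with the same $g$ form a \emph{group}.
A complete group covers the whole site at cost $w/e$.
The budget is
\[
B=\big((1-\eta)(1-2/e)+\eta w/e\big)M .
\]

\subsection{Instance Analysis}
Complete groups are so rare that an online mechanism cannot exploit them.

\begin{lemma}\label{lem:site}
There are constants $w\ge2$ and $r\ge3$ such that the following holds for all $D$ and $N$, and all $T\ge3w(rD)^2/\varepsilon$.
At a special site, the expected value obtained by any online mechanism, minus the expected cost of the users hired there, is at most $w(1-2/e)+\varepsilon$.
\end{lemma}

The proof of Lemma~\ref{lem:site} is in the Appendix.
Fix such $w$ and $r$.
Choose $D$ so that a special site has a complete group with probability at least $1-\varepsilon/w$.
Put
\begin{gather*}
N=\max\{100(w+2),\,20rD\},\\
T_0=\max\{N,\,3w(rD)^2/\varepsilon\},
\end{gather*}
and let $T\ge T_0$.
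Call the first $\lceil T/N\rceil$ steps \emph{early} and the others \emph{late}.
The early steps form a fraction $\tau\in[1/N,2/N]$ of all steps.

Let $x_t(z)$ be the probability that the user of an ordinary site is hired when it reports the interval $[t,t]$ and bids $z$.
Here and below we average over the sites, the choice of the user, and the rest of the instance.
Put $u_t=\int_{1/e}^\infty x_t(z)\,dz$.
Let $u_E$ and $u_L$ be the averages of $u_t$ over the early and the late steps.
The \emph{surplus} of a site is the value obtained there minus the payments made there.

\begin{lemma}\label{lem:ordinary}
Under a truthful mechanism, an ordinary site has expected value at most $f+\tau+e\,u_L$.
Its expected surplus is at most $1/e-f\tau\max\{u_L-u_E,0\}$.
\end{lemma}
\begin{proof}
The user is patient with probability $f$ and arrives early with probability $\tau$.
In a late step $t$, the impatient types yield value $\int_{1/e}^\rho x_t\,dF\le e\,u_t$, since $F'\le e$.
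This proves the first claim.

For the second, condition on arrival in step $t$, and note that $(1-z)F'(z)=F(z)$.
By \eqref{eq:myerson}, the impatient types contribute surplus at most
\[
\int_{1/e}^\rho x_t(z)\big[(1-z)F'(z)-(F(z)-f)\big]\,dz\le f u_t .
\]
Let $\tilde x$ and $\tilde U$ be the functions in \eqref{eq:myerson} for the report $[t,T]$.
The patient types contribute
\begin{align*}
&F(0)\tilde x(0)+\int_0^{1/e}\tilde x(z)\big[(1-z)F'(z)-F(z)\big]\,dz\\
&\qquad-f\,\tilde U(1/e)\ \le\ 1/e-f\,\tilde U(1/e).
\end{align*}
A patient user may report $[s,s]$ for any $s\ge t$.
So $\tilde U(1/e)\ge u_t$ always, and $\tilde U(1/e)\ge u_L$ when $t$ is early.
Averaging over $t$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:special}
Under a truthful mechanism, a special site has expected surplus at most $w(1-2/e)+\varepsilon-u_E/10$.
\end{lemma}
\begin{proof}
Let a core user arrive in an early step $t$.
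The probability that no other user of its site arrives early is at least
\[
(1-2/N)^{N-1}(1-2rD/N)\ge\tfrac19\cdot\tfrac9{10}=\tfrac1{10}.
\]
In that event, the mechanism's view up to step $t$ has the same law as at an ordinary site whose user reports $[t,t]$.
By \eqref{eq:myerson}, the total expected utility of the $N$ core users is therefore at least $N\tau u_E/10\ge u_E/10$.
Slice users have nonnegative utility.
Surplus equals value minus cost minus utility, so Lemma~\ref{lem:site} gives the claim.
\end{proof}

\begin{theorem}\label{thm:general}
There are absolute constants $\delta>0$ and $T_0$ such that the following holds in the general case, for all $T\ge T_0$ and all $\omega$.
Every individually rational, budget feasible, cost- and time-truthful mechanism has competitive ratio at least $e/(e-1)+\delta$, even for explicit coverage functions.
\end{theorem}
\begin{proof}
Put $Q=1-\eta+\eta w$.
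Consider hiring every ordinary user, and one complete group at each special site that has one.
With probability $1-o(1)$ this costs at most $B+o(M)$, and dropping $o(M)$ sites makes it affordable.
In that event $\OPT\ge(Q-\eta\varepsilon-o(1))M$, and the instance is $\omega$-large.

Suppose first that $u_L<1/100$.
By Lemma~\ref{lem:ordinary},
\[
\E V(\mathcal S)/M\le f+2/N+e/100+w/N<0.62 .
\]
Since $Q-\eta\varepsilon\ge1$, the ratio is at least $1/0.62>e/(e-1)$.

Now suppose that $u_L\ge1/100$.
The value is at most $B$ plus the total surplus.
Note that $(1-\eta)f\tau\ge\eta/10$, and that
\[
B/M+(1-\eta)/e+\eta w(1-2/e)=\rho Q .
\]
So Lemmas~\ref{lem:ordinary} and~\ref{lem:special} give
\begin{align*}
\E V(\mathcal S)/M&\le\rho Q+\eta\varepsilon-\tfrac{\eta}{10}\big(\max\{u_L-u_E,0\}+u_E\big)\\
&\le\rho(Q-\eta\varepsilon)-\eta(10^{-3}-2\varepsilon).
\end{align*}
The last term is a fixed negative constant, so the ratio exceeds $1/\rho$ by a constant.
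\end{proof}

\section{Related Work}
\label{sec:related}
\subsection{Budget Feasible Mechanisms and Crowdsourced Sensing}
Singer \cite{Singer} introduced budget feasible mechanisms and the proportional share rule.
Chen et al.\ \cite{CGL} improved its analysis.
For large markets, Anari et al.\ \cite{AGN} proved that $e/(e-1)$ is the optimal offline ratio for additive values.
They did so by spreading prices over a range, an idea that our ladder of prices follows.
Jalaly and Tardos \cite{JT} gave a polynomial-time $2.58$-approximation for large submodular markets.

Under random arrival, constant ratios are known with bids \cite{BKS,AKS} and with posted prices \cite{CFPT,CFT}.
These papers give users no control over their arrival.
Zhao et al.\ \cite{ZLM} added arrival-departure intervals and consumer sovereignty.
We know of no earlier large-market lower bound above $e/(e-1)$ for monotone submodular values.

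\subsection{Online Auctions and Generalized Secretary Problems}
Hajiaghayi et al.\ \cite{HKP} and Eden et al.\ \cite{EFV} designed random-order auctions that are truthful about time, for agents whose true intervals are fixed.
Buchbinder et al.\ \cite{BJS} let secretaries choose their position.
They made the hiring probability equal across positions for a candidate who does not know its own rank.
Chakraborty and Gupta \cite{CG} extended this to matching, and remarked that constant competitiveness should be impossible once agents know their types.
Our users do know their types, and Theorem~\ref{thm:main} gives the resulting loss in budgeted procurement.

The closest result without incentives is due to Mirrokni and Zadimoghaddam \cite{MZ}.
They split a ground set at random and keep $k'<k$ elements from each part.
They show that the best guarantee for maximizing a submodular function over $k$ elements is then of order $\sqrt{k'/k}$.
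Their square root and ours both come from balancing redundant elements against scarce ones.
In their setting the parts must be handled separately.
Our lower bounds allow the mechanism to use the whole past, and derive the loss from the payments that truthfulness forces.

The special sites of Section~\ref{sec:general} combine partition systems in the style of Feige \cite{Feige} with rare complete groups, as in Babaioff et al.\ \cite{BIK}.
Coverage functions with sparse hidden groups are also used for submodular secretary lower bounds by Abdi et al.\ \cite{ABHM}, who credit Udwani and Wajc.

\section{Conclusion}
\label{sec:conclusion}
When users choose their step and must be answered in it, making random arrival an equilibrium costs a factor $\Theta(\sqrt T+T/\omega)$.
With value-oracle access, this factor is asymptotic to $\sqrt{T/2}$ in large markets, and a mechanism that ignores the past attains it.
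When users can only shorten their intervals, the ratio $e/(e-1)$ is still out of reach for large $T$.

We leave two questions open.
The first is whether $1/\alpha_T$ is the exact large-market ratio for every fixed $T$.
The second is the optimal constant in the general case.
In particular, we do not know whether $e/(e-1)$ can be reached online when time-truthfulness is dropped.

\begin{thebibliography}{99}
\bibitem{ZLM} D. Zhao, X.-Y. Li, and H. Ma, ``OMG: How much should I pay Bob in truthful online mobile crowdsourced sensing?'' arXiv:1306.5677, 2013.
\bibitem{BKS} A. Badanidiyuru, R. Kleinberg, and Y. Singer, ``Learning on a budget: Posted price mechanisms for online procurement,'' in \emph{Proc. ACM EC}, 2012.
\bibitem{AKS} G. Amanatidis, P. Kleer, and G. Sch\"afer, ``Budget-feasible mechanism design for non-monotone submodular objectives: Offline and online,'' in \emph{Proc. ACM EC}, 2019.
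\bibitem{CFPT} A. Charalampopoulos, D. Fotakis, P. Patsilinakos, and T. Tolias, ``A competitive posted-price mechanism for online budget-feasible auctions,'' in \emph{Proc. ACM EC}, 2025.
\bibitem{CFT} A. Charalampopoulos, D. Fotakis, and T. Tolias, ``Repeated descent: A framework for online budget-feasible auctions,'' arXiv:2606.01142, 2026.
\bibitem{AGN} N. Anari, G. Goel, and A. Nikzad, ``Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets,'' in \emph{Proc. IEEE FOCS}, 2014.
\bibitem{Myerson} R. B. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, vol. 6, no. 1, 1981.
\bibitem{Singer} Y. Singer, ``Budget feasible mechanisms,'' in \emph{Proc. IEEE FOCS}, 2010.
\bibitem{CGL} N. Chen, N. Gravin, and P. Lu, ``On the approximability of budget feasible mechanisms,'' in \emph{Proc. ACM-SIAM SODA}, 2011.
\bibitem{JT} P. Jalaly and \'E. Tardos, ``Simple and efficient budget feasible mechanisms for monotone submodular valuations,'' arXiv:1703.10681, 2017.
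\bibitem{HKP} M. T. Hajiaghayi, R. Kleinberg, and D. C. Parkes, ``Adaptive limited-supply online auctions,'' in \emph{Proc. ACM EC}, 2004.
\bibitem{EFV} A. Eden, M. Feldman, and A. Vardi, ``Truthful secretaries with budgets,'' arXiv:1504.03625, 2015.
\bibitem{BJS} N. Buchbinder, K. Jain, and M. Singh, ``Secretary problems via linear programming,'' \emph{Math. Oper. Res.}, vol. 39, no. 1, 2014.
\bibitem{CG} A. Chakraborty and V. Gupta, ``Arrival-time incentive compatibility in random order online bipartite matching,'' arXiv:2609.36311, 2026.
\bibitem{MZ} V. Mirrokni and M. Zadimoghaddam, ``Randomized composable core-sets for distributed submodular maximization,'' in \emph{Proc. ACM STOC}, 2015.
\bibitem{Feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, no. 4, 1998.
\bibitem{BIK} M. Babaioff, N. Immorlica, and R. Kleinberg, ``Matroids, secretary problems, and online mechanisms,'' in \emph{Proc. ACM-SIAM SODA}, 2007.
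\bibitem{ABHM} H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal, ``Optimal submodular secretary and beyond,'' arXiv:2611.17292, 2026.
\end{thebibliography}

\section*{APPENDIX}
\subsection{Proof of Lemma \ref{lem:site}}
Let $I\in\{0,1\}$ indicate whether a core user is hired.
Let $ry$ be the number of groups from which a slice user is hired.
Let $K$ be the number of slice users who arrive in a strictly later step than the first hire from their group.

Slice users are impatient.
So the event that the first hire from a group occurs in step $t$ is determined by the history up to step $t$.
Given that history, each unseen member of the group exists with probability at most $r^{-2}$.
Hence
\[
\E K\le r\cdot r^{-2}\cdot\E[ry]=\E y .
\]

One slice from each of $ry$ distinct groups covers a fraction $1-(1-1/r)^{ry}$ of the core, and the same fraction of the rest of the site.
Each further slice adds at most $w/r$.
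Put $s=-r\ln(1-1/r)$.
If no two slice users of the site share a step, then value minus cost is at most
\[
I(1-1/e)+(w-I)(1-e^{-sy})-wy/e+wK/r .
\]
If two of them share a step, the same bound holds after adding $w$.
That event has probability at most $(rD)^2/T$, so it adds at most $\varepsilon/3$ to the expectation.

Using $\E K\le\E y$, the expected value minus cost is at most $\varepsilon/3+\max_{I\in\{0,1\}}\Phi_r(I)$, where
\begin{align*}
\Phi_r(I)=I(1-1/e)+\max_{y\in\mathbb R}\big[&(w-I)(1-e^{-sy})\\
&-w(1/e-1/r)y\big].
\end{align*}
For $A,s,C>0$,
\[
\max_{y\in\mathbb R}\big[A(1-e^{-sy})-Cy\big]=A-\frac Cs\Big(1+\ln\frac{As}C\Big).
\]
As $r\to\infty$ we have $s\to1$, and therefore
\begin{align*}
\Phi_r(0)&\to w(1-2/e),\\
\Phi_r(1)&\to w(1-2/e)+\frac we\ln\frac w{w-1}-\frac1e .
\end{align*}
The last two terms cancel as $w\to\infty$.
Choose $w$ so that their sum is at most $\varepsilon/3$.
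Then choose $r$ so that both $\Phi_r(0)$ and $\Phi_r(1)$ are within $\varepsilon/3$ of their limits.
The lemma follows.

\end{document}
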